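\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Nn}{\mathcal{N}_n}

\title{Spurious Variable Selection in GARCH-X Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine what variable selection in a GARCH(1,1)-X model does when the covariates are persistent, as price levels are, and volatility contains a persistent factor that is not among them. Suppose that volatility is rough, with Hurst index $H<1/2$. Then the rescaled quasi-maximum likelihood estimator converges to a static nonnegative regression of the volatility path on the covariate paths. Wald statistics diverge at the rate $n^{(1-2H)/(2+4H)}$. False discovery rate (FDR) procedures, AIC and BIC all select the support of this regression, whether or not the covariates are related to the returns. With $d$ independent, symmetric and irrelevant covariates the FDR tends to $1-2^{-d}$. The threshold $1/2$ is sharp: for diffusive or smoother volatility the statistics stay bounded, even for relevant covariates. We also give a selection rule that remains consistent and is minimax optimal up to logarithms.
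\end{abstract}

\section{Introduction}

The models of Engle (1982) and Bollerslev (1986) describe volatility through its own past. Economists have long wanted to know, in addition, which observable variables move it (Schwert, 1989). The GARCH-X approach adds candidate variables to the variance equation and tests their coefficients. The candidates are often very persistent: interest rates, macroeconomic indices, or the levels of other prices.

Inference is well understood when the model is correct. Han and Kristensen (2014) show that standard tests remain valid for a stationary or nonstationary covariate. Francq and Thieu (2019) treat several covariates with coefficients on the boundary. Pedersen and Rahbek (2019) and Ketz (2022) deal with loss of identification. Building on the tests of Francq and Thieu, Zambom and Saunders (2026) select covariates with the FDR procedure of Benjamini and Yekutieli (2001), and they apply this rule to the S\&P 500 with nine price levels as candidates.

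All of these results assume that the listed covariates and past returns account for the whole of volatility. In linear regression, omitting a persistent component makes unrelated persistent regressors look significant (Granger and Newbold, 1974; Phillips, 1986; Tsay and Chung, 2000; Ferson et al., 2003). One might expect GARCH-X to be immune, because the usual cure, a lagged dependent variable, is built into it. Indeed, a misspecified GARCH recursion can track a latent volatility consistently (Nelson, 1992; Nelson and Foster, 1994). Jensen and Lange (2010) show that the quasi-maximum likelihood estimator (QMLE) does move to the integrated boundary, where this happens. But there the covariate coefficients and their standard errors both vanish. Their ratio depends on second-order properties of the global optimizer of a nonconvex criterion at a degenerate corner of the parameter space. We know of no earlier result on it.

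In this paper we find the limit of this ratio. Suppose that log-volatility has Hurst index $H<1/2$; Gatheral et al.\ (2018) report values near $0.1$ for equity indices. Let $b^*$ solve the weighted nonnegative regression of the variance path $V$ on a constant and the covariate paths,
\[
R=\min_{b\ge0}\int_0^1\Big(1-\frac{b_0+b_1X_1+\dots+b_dX_d}{V}\Big)^2 .
\]
We prove that the estimated coefficient of $X_k$ is $\hat\alpha^2\{\kappa b_k^*/(2R)+o_p(1)\}$. Here $\hat\alpha$ is the estimated ARCH coefficient and $\kappa$ is the variance of the squared innovations. When $b_k^*>0$ the Wald statistic has order $\sqrt n\,\hat\alpha$, and we show that $\hat\alpha=n^{-2H/(2H+1)+o_p(1)}$. So the dynamic model ends up running a spurious regression in levels, and selection is decided by the chance resemblance of sample paths. The result allows leverage effects and any dependence between $V$ and $X$. For diffusive or smoother volatility we prove the opposite failure: a rule with vanishing level selects nothing.

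The closest linear analogue is the divergence of the Dickey--Fuller statistic under fractional integration (Sowell, 1990). Our evaluation of the score uses a discrete It\^o formula in the spirit of F\"ollmer (1981) and a dyadic form of the argument of Young (1936). The consistent rule that we give afterwards adapts the averaging-and-differencing estimator of Datta and Stein (2025) for spatial confounding; see Huang (2026) for minimax rates in a spectral version of that problem.

Section 2 contains the limit theory and its consequences for selection. Section 3 gives the consistent rule and a lower bound. Section 4 evaluates the formulas at values typical of the S\&P 500, and Section 5 concludes. The standing assumptions are listed in the Appendix.

\section{Test Based Variable Selection with an Omitted Factor}

Rescale the observation period to $[0,1]$. Let $V$ and $X=(X_1,\dots,X_d)^T$ be positive continuous processes on it, with $d$ fixed. For $t=1,\dots,n$ we observe
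\begin{equation}\label{truth}
\varepsilon_t=V_t^{1/2}w_t\quad\text{and}\quad X_t=X(t/n),\qquad\text{where }V_t=V\big((t-1)/n\big).
\end{equation}
The subscript $t$ always denotes time and the subscript $k$ a component. The leading example is $V=U+\gamma_0^TX$, where $U$ is an unobserved factor and $I_0=\{k:\gamma_{0k}>0\}$ is the set of relevant covariates. Put $Y_t=\varepsilon_t^2$, $\xi_t=w_t^2-1$ and $\kappa=\E\xi_t^2$.

The analyst fits the GARCH(1,1)-X variance
\[
s_{t+1}=\omega+\alpha Y_t+\beta s_t+\gamma^TX_t,\qquad
\theta=(\omega,\alpha,\beta,\gamma)\in\Theta=[0,\bar\omega]\times[0,1]^2\times[0,\bar\gamma]^d,
\]
from an initial value $s_1$, where $\bar\omega,\bar\gamma>0$. Up to a term free of $\theta$, minus twice the Gaussian log-likelihood is
\[
L(\theta)=\sum_{t=1}^n\Big(\frac{Y_t}{s_t}-\frac{Y_t}{V_t}+\log\frac{s_t}{V_t}\Big),
\]
with $L=\infty$ if some $s_t=0$. For $A\subseteq\{1,\dots,d\}$ let $\hat\theta_A$ be a global minimizer subject to $\gamma_k=0$ for $k\notin A$, and let $\hat L_A$ be the minimum. We omit $A$ for the full model. With $\dot s_t=\partial s_t/\partial\theta$, and everything evaluated at $\hat\theta$, define
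\[
\hat J=\frac1n\sum_t\frac{\dot s_t\dot s_t^T}{s_t^2},\qquad
\hat\Sigma=\hat J^{-1}\Big\{\frac1n\sum_t\Big(\frac{Y_t^2}{s_t^2}-1\Big)\frac{\dot s_t\dot s_t^T}{s_t^2}\Big\}\hat J^{-1},\qquad
t_n(k)=\frac{\sqrt n\,\hat\gamma_k}{\hat\Sigma_{kk}^{1/2}},
\]
where $\hat\Sigma_{kk}$ is the diagonal entry for $\gamma_k$. The \emph{FDR rule} of Zambom and Saunders (2026) orders the p-values $\pi_k=1-\Phi(t_n(k))$. It selects the covariates with the $i$ smallest, where $i$ is the largest index with $\pi_{(i)}\le iq_n/(d\sum_{l\le d}l^{-1})$, and selects none if there is no such index. The \emph{penalized rule} minimizes $\hat L_A+\lambda_n|A|$. It includes AIC ($\lambda_n=2$) and BIC ($\lambda_n=\log n$).

Assumptions A1--A3 of the Appendix hold throughout this section, together with one of the following conditions.

\medskip\noindent
(C1) \emph{Rough volatility.} There are constants $0<H<H'\le1/2$ such that, almost surely, $V$ is H\"older of every order below $H$, $X$ is H\"older of every order below $H'$, and
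\[
\Psi(x):=\int_0^{1-x}\{\log V(\tau+x)-\log V(\tau)\}^2\,d\tau\sim\nu^2x^{2H}\qquad(x\downarrow0)
\]
for a possibly random $\nu\in(0,\infty)$.

\medskip\noindent
(C2) \emph{Diffusive or smoother volatility.} $X$ is an It\^o process. The process $1/V$ is the sum of an It\^o process and a process that is H\"older of some order above $1/2$. The initial value $s_1$ converges in probability to a limit that is almost surely different from $V(0)$. Under (C2) we put $H=H'=1/2$.

\medskip
To describe the limit, let $Z=(1,X^T)^T$, $D=(V,Z^T)^T$ and $G=\int_0^1DD^T/V^2$. The matrix $G$ is positive definite by A2. Let $g_k$ be the diagonal entry of $G^{-1}$ that corresponds to $X_k$. Put
\begin{equation}\label{static}
R_A=\min\Big\{\int_0^1(1-b^TZ/V)^2:\ b=(b_0,\dots,b_d)^T\ge0,\ b_k=0\text{ for }k\notin A\cup\{0\}\Big\}\in(0,1].
\end{equation}
For the full model write $R$ for the minimum and $b^*$ for the unique minimizer. The multipliers $\mu_k=\int_0^1(b^{*T}Z/V-1)X_k/V$ satisfy $\mu_k\ge0$ and $\mu_kb_k^*=0$. Hence
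\[
I^*=\{k\ge1:b_k^*>0\}\ \subseteq\ I^{**}=\{k\ge1:\mu_k=0\}.
\]

\paragraph{Notation.} Adapting the notation of Erd\H os et al.\ (2013), we write $a\prec b$ or $a=O_\prec(b)$ if $\sup|a|/b=O_p(n^\epsilon)$ for every $\epsilon>0$. The supremum is over all free indices. Equivalently, $\PP(\sup|a|/b\le\ell_n)\to1$ for some nonrandom $\ell_n=n^{o(1)}$. For example, $Y_t\prec1$. The letters $c,C$ denote positive quantities that do not depend on the free indices and have logarithms that are $O_p(1)$. Inequalities involving them hold with probability tending to one. For sequences, $\langle a,b\rangle=n^{-1}\sum_{t\le n}a_tb_t$, the sum running over the terms that are defined, and $\|a\|^2=\langle a,a\rangle$. Also $\Delta_ma_t=a_{t+m}-a_t$, $\Delta=\Delta_1$, $Z_t=Z(t/n)$ and $D_t=D((t-1)/n)$. The basic rate is
\[
\delta_n=n^{-2H/(2H+1)},\qquad\text{so that}\qquad(n\delta_n)^{-H}=\delta_n^{1/2},\qquad n\delta_n^2=(n\delta_n)^{1-2H}\ge1 .
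\]

Put $\delta=1-\beta$, $p_j=\delta\beta^{j-1}$ and $(Ka)_t=\sum_{j=1}^{t-1}p_ja_{t-j}$. For $\delta>0$ we use the coordinates $(\delta,h)$, where $h=\delta^{-1}(\alpha-\delta,\omega,\gamma^T)^T$. Then
\begin{equation}\label{linear}
s_t=e_t+h^TB_t,\qquad e_t=(KY)_t+\beta^{t-1}s_1,\qquad B_t=\big((KY)_t,(KZ)_t^T\big)^T .
\end{equation}
Thus $h=0$ gives the exponential smoother $e$, which satisfies $\Delta e_t=\delta(Y_t-e_t)$.

Lemma \ref{mart} is a uniform martingale bound. Lemma \ref{expand} expands $L$ around the smoother and shows that the score there is not centered. Lemma \ref{local} shows that the global minimizer lies where this expansion is valid, and Lemma \ref{wald} treats the standard errors. The main result is Theorem \ref{main}.

\begin{lemma}\label{mart}
Let $\zeta_t$ be a fixed function of $w_t$ with mean zero and finite moments of all orders. Let $\lambda$ have a fixed number of coordinates, each ranging over $\{0,\dots,n+1\}$ or over a subinterval of a fixed bounded interval. Suppose that $a_t(\lambda)$ is $\mathcal F_{(t-1)/n}$-measurable. Suppose also that $|a_t(\lambda)|$ and its Lipschitz constants in the continuous coordinates are uniformly $O_p(n^r)$ for some $r$. Then
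\[
\sum_{t\le n}a_t(\lambda)\zeta_t\prec n^{-1}+\Big(\sum_{t\le n}a_t(\lambda)^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Fix $\lambda$ and $v>0$. The indicators $1\{\sum_{j\le t}a_j^2\le v\}$ are predictable. Rosenthal's inequality (Hall and Heyde, 1980, Theorem 2.12) therefore shows that $\sum_ta_t\zeta_t1\{\sum_{j\le t}a_j^2\le v\}$ has $L^p$ norm $O(v^{1/2})$ for each $p\ge2$. Apply Markov's inequality with large $p$. Take a union bound over dyadic $v\in[n^{-2},n^{2r+2}]$ and over a grid of $\lambda$ with mesh $n^{-r-3}$. The Lipschitz bound extends the result to all $\lambda$.
\end{proof}

The value $s_1$ may depend on the whole sample. By A3 we may confine it to a compact subset of $(0,\infty)$, and we then treat it as a coordinate of $\lambda$ without further comment.

\begin{lemma}\label{expand}
Let $\ell_n\to\infty$ with $\ell_n=n^{o(1)}$, and put $T=\lceil\ell_n(\log n)^2/\delta_n\rceil$. The following statements hold uniformly on
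\[
\Nn=\{(\delta,h):\delta_n/\ell_n\le\delta\le\ell_n\delta_n,\ |h|\le\ell_n\delta_n^{1/2}\}.
\]
\begin{itemize}
\item[a)] For $t\le n+1$ we have $e_t=V_t+\beta^{t-1}(s_1-V_1)+O_\prec(\delta_n^{1/2})$, $e_t,s_t\in[c,C]$ and $|B_t|\le C$. For $t>T$ we have $s_t-V_t\prec\delta_n^{1/2}$ and $B_t-D_t\prec\delta_n^{1/2}$. Up to an error $O_\prec((n\delta_n)^{1/2})$, $L(\delta,0)$ lies between $cn\|e-V\|^2$ and $Cn\|e-V\|^2$. Moreover $L(\delta,0)\prec n\delta_n$.
\item[b)] $n^{-1}\partial^2L/\partial h\,\partial h^T=G+o_p(1)$.
\item[c)] Let $S(\delta)=-\partial_hL(\delta,0)$ and $v=(\frac12,\int_0^1Z^T/V)^T$. Then
\begin{equation}\label{score}
\delta S(\delta)=n\delta^2\{\kappa v+o_p(1)\}-\binom0{\Upsilon(\delta)}+O_p(1),\qquad
\Upsilon(\delta):=\sum_{t=1}^n(KZ)_t\,\Delta(1/e)_t,
\end{equation}
and $\Upsilon(\delta)\prec(n\delta_n)^{1-H-H'}$. In particular $S(\delta)\prec n\delta_n$. Under (C1), $S(\delta)=n\delta\{\kappa v+o_p(1)\}$.
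\end{itemize}
\end{lemma}

\begin{proof}
a) We have $(KV)_t+\beta^{t-1}V_1=\sum_{j\ge1}p_jV_{(t-j)\vee1}$. By H\"older continuity this equals $V_t+O_\prec((n\delta_n)^{-H})$. In the same way,
\begin{equation}\label{KZ}
(KZ)_t+\beta^{t-1}Z_1-Z_{t-1}\prec(n\delta_n)^{-H'}.
\end{equation}
Lemma \ref{mart} gives $K(V\xi)_t\prec\delta_n^{1/2}$. Apart from this term, $e_t$ is a convex combination of $s_1$ and values of $V$. Since $\beta^T$ is smaller than any power of $n$, the pointwise claims follow. They imply $\|e-V\|^2\prec\delta_n+(n\delta_n)^{-1}\le2\delta_n$. With $\varphi(x)=x-1-\log x$,
\begin{equation}\label{L0}
L(\delta,0)=\sum_t\varphi(V_t/e_t)+\sum_t(V_t/e_t-1)\xi_t .
\end{equation}
The first sum is comparable to $n\|e-V\|^2$. The second is $O_\prec((n\delta_n)^{1/2})$ by Lemma \ref{mart}.

b) The Hessian is $\sum_t(2Y_t/s_t-1)B_tB_t^T/s_t^2$. The first $T$ terms contribute $O_\prec(T)=o_p(n)$. Each other term equals $(1+2\xi_t)D_tD_t^T/V_t^2+O_\prec(\delta_n^{1/2})$. Lemma \ref{mart} and convergence of Riemann sums finish the proof. The other averages below are evaluated in the same way.

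c) Since $Y_t-e_t=\Delta e_t/\delta$, we have $\delta S=\sum_tB_t\Delta e_t/e_t^2$. Its first coordinate is
\[
\sum_t\frac{\Delta e_t}{e_t}-s_1\sum_t\beta^{t-1}\frac{\Delta e_t}{e_t^2}.
\]
The second sum is bounded by $C\delta\sum_t\beta^{t-1}(Y_t+e_t)=O_p(1)$. As $\Delta e_t\prec\delta_n$, Taylor's formula shows that the first sum equals
\[
\log\frac{e_{n+1}}{e_1}+\frac{1+o_p(1)}2\,\delta^2\sum_t\frac{(Y_t-e_t)^2}{e_t^2}=O_p(1)+n\delta^2\{\kappa/2+o_p(1)\}.
\]
For the other coordinates we use the identity
\[
\frac{\Delta e_t}{e_t^2}=-\Delta(1/e)_t+\frac{\delta^2(Y_t-e_t)^2}{e_t^2e_{t+1}} .
\]
Multiplying by $(KZ)_t$ and summing gives $-\Upsilon+n\delta^2\{\kappa\int Z/V+o_p(1)\}$. This proves \eqref{score}.

The first $T$ terms of $\Upsilon$ contribute $O_\prec(T\delta_n)=O_\prec(1)$. For $T<t<t+m\le n+1$ and $x=m\delta_n$ we claim that
\begin{equation}\label{incr}
\Delta_m(1/e)_t\prec(n\delta_n)^{-H}x^H,\qquad\Delta_m(KZ)_t\prec(n\delta_n)^{-H'}\min(x,x^{H'}).
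\end{equation}
For $x\ge1$ this follows from part a), \eqref{KZ} and H\"older continuity. For $x<1$,
\[
\Delta_me_t=\delta\sum_{j=t}^{t+m-1}(V_j\xi_j+V_j-e_j)\prec\delta_nm^{1/2}+m\delta_n^{3/2}\le2\delta_n^{1/2}x^H,
\]
and $\Delta(KZ)_t=\delta\{Z_t-(KZ)_t\}\prec\delta_n(n\delta_n)^{-H'}$. So \eqref{incr} holds.

Partition $[T+1,n+1]$ into consecutive intervals $[a,b]$ of length $2^j$, the last possibly shorter. Let $\Upsilon_j=\sum_{[a,b]}(KZ)_a(1/e_b-1/e_a)$. We must bound $\Upsilon_0$, and $\Upsilon_j=O_p(1)$ once $2^j\ge n$. The difference $\Upsilon_j-\Upsilon_{j+1}$ is a sum of at most $n2^{-j}$ products
\[
\{(KZ)_{a'}-(KZ)_a\}(1/e_b-1/e_{a'}),\qquad 0<a'-a\le2^j,\quad 0<b-a'\le2^j .
\]
With $x=2^j\delta_n$, \eqref{incr} gives
\[
\Upsilon_j-\Upsilon_{j+1}\prec(n\delta_n)^{1-H-H'}\min(x^H,x^{H+H'-1})\le(n\delta_n)^{1-H-H'}.
\]
Summing over $O(\log n)$ values of $j$ proves the bound on $\Upsilon$. The last two claims follow from $n\delta_n^2=(n\delta_n)^{1-2H}$ and $H'\ge H$, with strict inequality under (C1).
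\end{proof}

\begin{lemma}\label{local}
For every $A$, the estimator $\hat\theta_A$ satisfies $\|s-V\|\prec\delta_n^{1/2}$, $\delta\prec\delta_n$, $\delta^{-1}\prec\delta_n^{-1}$ and $h\prec\delta_n^{1/2}$.
\end{lemma}

\begin{proof}
\emph{Step 1: a lower bound on $L$ over all of $\Theta$.} The $t$-th term of $L$ is $l(s_t/V_t,w_t^2)$, where $l(y,\eta)=\eta(1/y-1)+\log y$. Let $l_a(\eta)=\inf_{y\le a}l(y,\eta)$. Then $1-\eta+\log\eta\le l_a(\eta)\le l(a,\eta)$, so $l_a(w_t^2)$ has all moments. Also $l_a\uparrow\infty$ as $a\downarrow0$. Fix $a<1/3$ with $\E l_a(w_t^2)>0$. For $y\ge1/a$ we have $l(y,\eta)\ge\log(1/a)-\eta$, and this bound also has positive mean.

Take a Lipschitz partition of unity $\chi_-,\chi_0,\chi_+$ on $[0,\infty)$, supported in $[0,a]$, $[a/2,2/a]$ and $[1/a,\infty)$. Put $\rho(y)=\min\{1,(y-1)^2\}$ and $\chi(y)=\chi_0(y)(1/y-1)-\chi_+(y)$. Combining the three ranges gives
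\[
l(y,w_t^2)\ge c\rho(y)+\chi(y)\xi_t+\chi_-(y)\{l_a(w_t^2)-\E l_a(w_t^2)\}.
\]
The functions $\chi$ and $\chi_-$ are bounded and Lipschitz, and $\chi^2+\chi_-^2\le C\rho$. Since $\beta\le1$, the Lipschitz constant of $s_t$ on $\Theta$ is polynomial in $n$. With $\mathcal R=\sum_t\rho(s_t/V_t)$, Lemma \ref{mart} yields $L\ge c\mathcal R-O_\prec(1+\mathcal R^{1/2})$ uniformly on $\Theta$. But $\hat L_A\le L(\delta_n,0)\prec n\delta_n$. Hence $\mathcal R\prec n\delta_n$ at $\hat\theta_A$.

\emph{Step 2: removing the truncation.} Since $\mathcal R=o_p(n)$, with probability tending to one some $t\ge n/2+1$ has $s_t\le2V_t$. For this $t$ let $a_t=\sum_{j=0}^{t-2}\beta^j$ and $x=(\alpha+\omega+\sum_k\gamma_k)a_t$. Lemma \ref{mart} and $\alpha\le1$ give
\[
s_t\ge cx-\alpha\,O_\prec(a_t^{1/2})\ge cx-O_\prec(x^{1/2}),
\]
so $x\prec1$. As $a_{n+1}\le2a_t$ and $Y_j\prec1$, it follows that $\max_{j\le n+1}s_j\prec1$. With $u=s-V$ we conclude that $\|u\|^2\prec\mathcal R/n\prec\delta_n$.

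\emph{Step 3: a block inequality.} Let $f=(\alpha-\delta,\omega,\gamma^T)^T$. For every $\theta$, the recursion reads
\[
\Delta s_t=\alpha V_t\xi_t+f^T(V_t,Z_t^T)^T-\delta u_t .
\]
Sum it over the block $t\le j<t+m$, for $t\le n-m$. Let $M_t$ be the block sum of $V_j\xi_j$, and let $\bar D_t$ be the block average of $(V_j,Z_j^T)^T$. Since $s=V+u$, we obtain
\begin{equation}\label{block}
\|\alpha M+mf^T\bar D-\Delta_mV\|\le(2+\delta m)\|u\| .
\end{equation}

We work uniformly in $1\le m\le(n/\delta_n)^{1/2}$, so $m/n$ is at most a negative power of $n$. Let $n_{ij}\le m$ be the number of blocks containing both $i$ and $j$. It vanishes if $|i-j|\ge m$. Then
\[
\|M\|^2=\frac1n\sum_jn_{jj}V_j^2\xi_j^2+\frac2n\sum_jV_j\xi_j\sum_{i<j}n_{ij}V_i\xi_i .
\]
Applying Lemma \ref{mart} twice shows that the last term is $O_\prec(m^{3/2}n^{-1/2})$. Hence
\begin{equation}\label{M}
\|M\|^2=m\Big\{\kappa\int_0^1V^2+o_p(1)\Big\}.
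\end{equation}
In $\langle M,D\rangle$ the coefficient of each $\xi_j$ is predictable, so $\langle M,D\rangle\prec mn^{-1/2}$. Also $\max_t|\bar D_t-D_t|=o_p(1)$. The Gram matrix of $(m^{-1/2}M,\bar D)$ therefore converges to the positive definite matrix $\operatorname{diag}(\kappa\int V^2,\int DD^T)$. Thus $\|\alpha M+mf^T\bar D\|$ is comparable to $\alpha\sqrt m+m|f|$, and \eqref{block} gives, at $\hat\theta_A$,
\begin{align}
\alpha\sqrt m+m|f|&\prec(1+\delta m)\delta_n^{1/2}+(m/n)^H,\label{B1}\\
\|\Delta_mV\|&\prec(1+\delta m)\delta_n^{1/2}+\alpha\sqrt m+m|f|.\label{B2}
\end{align}

\emph{Step 4: $\delta$ is not too large.} Let $\bar\delta=\max(\delta,\delta_n)$ and take $m=\lceil1/\bar\delta\rceil$ in \eqref{B1}. Then $\alpha\prec(\delta_n\bar\delta)^{1/2}$ and $|f|\prec\delta_n^{1/2}\bar\delta$. Since $\delta\le\alpha+|f|$, we get $\bar\delta\prec(\delta_n\bar\delta)^{1/2}$. Hence $\delta\prec\delta_n$ and $|f|\prec\delta_n^{3/2}$.

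\emph{Step 5: $\delta$ is not too small.} Fix a small $\epsilon>0$ and consider the event $\delta\le n^{-2\epsilon}\delta_n$.

Under (C1), put $m=\lceil n^\epsilon/\delta_n\rceil$ and $m'=\lceil n^{2\epsilon}/\delta_n\rceil$. On the event, \eqref{B1} at $m'$ gives
\[
\alpha\sqrt m+m|f|\le(m/m')^{1/2}(\alpha\sqrt{m'}+m'|f|)\prec n^{2\epsilon H-\epsilon/2}\delta_n^{1/2}.
\]
By \eqref{B2}, $\|\Delta_mV\|\prec(1+n^{2\epsilon H-\epsilon/2})\delta_n^{1/2}$. On the other hand,
\[
\|\Delta_mV\|\ge c\Psi(m/n)^{1/2}-O_\prec(n^{-H})\ge cn^{\epsilon H}\delta_n^{1/2}.
\]
These bounds are incompatible because $H<1/2$.

Under (C2), $\Delta s_t\prec\delta+|f|$, which on the event is $O_\prec(n^{-1/2-2\epsilon})$. Then $s_t-s_1=o_p(1)$ uniformly for $t\le n^{1/2+\epsilon}$. Since the limit of $s_1$ differs from $V(0)$, this forces $\|u\|^2\ge cn^{-1/2+\epsilon}$, contrary to Step 2.

In both cases the event has vanishing probability. So $\delta^{-1}\prec\delta_n^{-1}$, and $h=f/\delta\prec\delta_n^{1/2}$.
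\end{proof}

From now on, choose $\ell_n$ so that every $\hat\theta_A$ lies in $\Nn$ with probability tending to one. Since $L(\hat\delta,\hat h)\le L(\hat\delta,0)$, Lemma \ref{expand}b) gives
\begin{equation}\label{basic}
|\hat h|\le C|S(\hat\delta)|/n\prec\delta_n,\qquad 0\le L(\hat\delta,0)-\hat L\le C|S(\hat\delta)|^2/n .
\end{equation}

\begin{lemma}\label{wald}
With probability tending to one $\hat J$ is invertible, and $\hat\Sigma_{kk}/\hat\delta^2\to\kappa g_k$ in probability.
\end{lemma}

\begin{proof}
Everything is evaluated at $\hat\theta$. The derivative of $s$ with respect to $(\alpha,\omega,\gamma)$ is $B/\delta$, and with respect to $\beta$ it is $Ks/\delta$. Put $\Pi=K(Y-s)$. By the Frisch--Waugh formula,
\[
\hat\Sigma_{kk}=\delta^2\langle Y^2/s^2-1,r^2\rangle/\|r\|^4 ,
\]
where $r$ is the least squares residual of $KX_k/s$ on $\Pi/s$ and the other coordinates of $B/s$. We show that $\Pi/s$ can be dropped.

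We have $\Delta\Pi_t=\delta(V_t\xi_t-u_t-\Pi_t)$. Summing over blocks gives
\[
\delta\|M\|\le(2+\delta m)\|\Pi\|+\delta m\|u\|.
\]
Take $m=\lfloor n^{-\epsilon}/\delta_n\rfloor$. By \eqref{M} and Lemma \ref{local}, the last term is negligible relative to the left side. As $\epsilon$ is arbitrary, $\delta_n^{1/2}\prec\|\Pi\|$.

Next, $Y_t-s_t=\Delta s_t/\delta-h^T(Y_t,Z_t^T)^T$. By \eqref{basic}, the partial sums of $Y-s$ are $O_\prec(\delta_n^{-1}+n\delta_n)=O_\prec(n\delta_n)$. The same holds for $\Pi$, because $K$ commutes with partial summation. Let $\psi$ be the piecewise linear interpolant of $D/V^2$ on $\lceil n^\epsilon\rceil$ equal intervals, sampled at the observation times. Summation by parts gives
\[
\langle\Pi,\psi\rangle\prec n^\epsilon\delta_n\prec n^\epsilon\delta_n^{1/2}\|\Pi\|.
\]
By H\"older continuity and Lemma \ref{expand}a), $\|B/s^2-\psi\|$ is at most a negative power of $n$. Choosing $\epsilon$ small, we get $\langle\Pi/s,B/s\rangle\prec n^{-\epsilon'}\|\Pi/s\|$ for some $\epsilon'>0$.

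The Gram matrix of $B/s$ tends to $G$. Hence $\hat J$ is invertible, and dropping $\Pi/s$ changes $r$ by $O_\prec(n^{-\epsilon'})$ in norm. Since $Y_t/s_t\prec1$, this changes $\hat\Sigma_{kk}/\delta^2$ by $o_p(1)$. Finally $n^{-1}\sum_t(Y_t^2/s_t^2-1)B_tB_t^T/s_t^2\to\kappa G$, so the limit is $\kappa g_k$.
\end{proof}

\begin{theorem}\label{main}
Assume (C1).
\begin{itemize}
\item[a)] We have $\hat\alpha=n^{-2H/(2H+1)+o_p(1)}$ and, in probability,
\[
\frac{(\hat\omega,\hat\gamma^T)^T}{\hat\alpha^2}\to\frac{\kappa\,b^*}{2R},\qquad
\frac{1-\hat\alpha-\hat\beta}{\hat\alpha^2}\to\kappa\Big(\frac1{2R}-1\Big),\qquad
\frac{t_n(k)}{\sqrt n\,\hat\alpha}\to\frac{\sqrt\kappa\;b_k^*}{2R\sqrt{g_k}} .
\]
Moreover $\PP(\mu_k>0,\ \hat\gamma_k\ne0)\to0$.
\item[b)] If in addition $(w_t)$ is independent of $V$, then in probability
\[
n^{\frac{2H}{2H+1}}\hat\alpha\to c_*:=\Big\{\frac{2H\,\Gamma(2H+1)\,\nu^2}{\kappa}\Big\}^{\frac1{2H+1}},\qquad
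\frac{\hat L_A-\hat L}{n^{(1-2H)/(1+2H)}}\to\frac{\kappa^2c_*^2}8\Big(\frac1R-\frac1{R_A}\Big).
\]
In particular $n^{-(1-2H)/(2+4H)}t_n(k)\to c_*\sqrt\kappa\,b_k^*/(2R\sqrt{g_k})$.
\end{itemize}
\end{theorem}

\begin{proof}
a) Write $h=\delta z$ with $z=(z_0,b^T)^T$. On $\Nn$, for large $n$, the only effective constraint from $\Theta$ is $b\ge0$, and the permitted radius of $z$ tends to infinity. By Lemma \ref{expand}, uniformly on $\Nn$,
\begin{equation}\label{quad}
\frac{L(\delta,\delta z)-L(\delta,0)}{n\delta^2}=Q(z)+o_p(|z|+|z|^2),\qquad Q(z)=\tfrac12z^TGz-\kappa v^Tz .
\end{equation}
Substituting $z_0=\kappa-\lambda$ and expanding gives
\[
Q(z)=\frac12\int_0^1\Big(\lambda-\frac{b^TZ}V\Big)^2-\frac{\kappa\lambda}2 .
\]
This is nonnegative for $\lambda\le0$. For $\lambda>0$ its minimum over $b\ge0$ is $\lambda^2R/2-\kappa\lambda/2$, attained at $b=\lambda b^*$. So $Q$ has minimum $-\kappa^2/(8R)$, attained at $\lambda=\kappa/(2R)$. Call the minimizer $z^*$.

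Since $Q$ is strongly convex, \eqref{quad} implies $\hat h/\hat\delta\to z^*$. Hence $\hat\alpha/\hat\delta\to1$. Lemma \ref{local} gives the order of $\hat\alpha$. The identity $\delta h=(\alpha+\beta-1,\omega,\gamma^T)^T$ gives the first two limits, and Lemma \ref{wald} gives the third.

By Lemma \ref{expand}, $(n\hat\delta)^{-1}\partial_hL(\hat\delta,\hat h)\to\nabla Q(z^*)$. The coordinate of this limit for $X_k$ is $\kappa\mu_k/(2R)$. The corresponding derivative of $L$ vanishes when $0<\hat\gamma_k<\bar\gamma$, which proves the last claim.

The same argument applies to each submodel $A$. Let $L_A(\delta)$ be the minimum of $L(\delta,\cdot)$ over that submodel within $\Nn$. Uniformly in $\delta$,
\begin{equation}\label{profile}
L_A(\delta)=L(\delta,0)-n\delta^2\{\kappa^2/(8R_A)+o_p(1)\}.
\end{equation}
Evaluate these profiles at $\hat\delta_A$ and at $\hat\delta$. With $\Lambda_A=\kappa^2(R^{-1}-R_A^{-1})/8$, we obtain
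\begin{equation}\label{LR}
n\hat\delta_A^2\{\Lambda_A+o_p(1)\}\le\hat L_A-\hat L\le n\hat\delta^2\{\Lambda_A+o_p(1)\}.
\end{equation}

b) All estimates are uniform on $\Nn$. Under (C1), $T=o(n\delta_n)$. By \eqref{L0} and Lemma \ref{expand}a),
\[
L(\delta,0)=\frac12\sum_{t>T}(e_t/V_t-1)^2+o_p(n\delta_n).
\]
Put $x_t=\log V_t$ and $N=K\xi$. For $t>T$ put $a_t=\sum_{j\le T}p_j(x_{t-j}-x_t)$. Over a window of length $T$ the process $V$ varies by $O_\prec(\delta_n^{1/2})$. Lemma \ref{mart} therefore gives $\sum_{j\le T}p_j(V_{t-j}-V_{t-T})\xi_{t-j}\prec\delta_n$, and it follows that
\[
e_t/V_t-1=N_t+a_t+O_\prec(\delta_n),\qquad N_t,a_t\prec\delta_n^{1/2}.
\]

Squaring $N_{t+1}=\beta N_t+\delta\xi_t$ and summing gives
\[
(1-\beta^2)\sum_tN_t^2=\delta^2\sum_t\xi_t^2+2\beta\delta\sum_tN_t\xi_t-N_{n+1}^2 .
\]
By Lemma \ref{mart}, $\|N\|^2=\delta\{\kappa/2+o_p(1)\}$. For the cross term we may apply Lemma \ref{mart} with $V$ known at time zero, by independence. It gives $\langle N,a\rangle\prec(\delta_n/n)^{1/2}$, which is $o_p(\delta_n)$.

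Up to an error smaller than any power of $n$,
\[
a_t^2=\sum_{j\le T}p_j(x_{t-j}-x_t)^2-\frac12\sum_{i,j\le T}p_ip_j(x_{t-i}-x_{t-j})^2 .
\]
For $0\le i,j\le T$,
\[
\frac1n\sum_{t>T}(x_{t-i}-x_{t-j})^2=\Psi(|i-j|/n)+O_\prec(n^{-H}\delta_n^{1/2}+T\delta_n/n).
\]
The two errors come from discretization and from the endpoints, and both are $o_p(\delta_n)$. The sums $\sum_jp_j(\delta j)^{2H}$ and $\sum_{i,j}p_ip_j|\delta(i-j)|^{2H}$ both tend to $\Gamma(2H+1)$, because the absolute difference of two independent standard exponential variables is standard exponential. Consequently
\[
L(\delta,0)=\frac n4\big\{\kappa\delta+\nu^2\Gamma(2H+1)(n\delta)^{-2H}\big\}\{1+o_p(1)\}.
\]
By \eqref{profile}, every $L_A(\delta)$ has the same expansion. The function $\kappa y+\nu^2\Gamma(2H+1)y^{-2H}$ is strictly convex, tends to infinity at $0$ and $\infty$, and is minimized at $y=c_*$. So $\hat\delta_A/\delta_n\to c_*$ for every $A$, and \eqref{LR} completes the proof.
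\end{proof}

\begin{theorem}\label{select}
Assume (C1), and fix $0<a<(1-2H)/(1+2H)$. Let $\hat I$ be the set chosen by the FDR rule with $q_n<1/2$ and $\log(1/q_n)=O(n^a)$, or by the penalized rule with $0<\lambda_n=O(n^a)$.
\begin{itemize}
\item[a)] $\PP(I^*\subseteq\hat I\subseteq I^{**})\to1$.
\item[b)] Let $X_k=\phi(W_k)$, where $W_1,\dots,W_d$ are Brownian motions independent of each other and of $V$ and the returns. Here $\phi>0$ is smooth, $\phi'>0$, and both grow at most exponentially. Then every covariate is irrelevant, $\PP(\hat I=I^*)\to1$, and
\[
\mathrm{FDR}=\PP(\hat I\ne\emptyset)\to1-\E(1-p)^d ,
\]
where $p\in(0,1)$ is a function of $V$ that does not depend on $d$. This limit tends to one as $d\to\infty$. If $\phi(x)+\phi(-x)$ is constant, it equals $1-2^{-d}$.
\end{itemize}
\end{theorem}

\begin{proof}
a) If $b_k^*>0$, Theorem \ref{main} gives $t_n(k)^2/n^a\to\infty$. Then $\pi_k\le\exp\{-t_n(k)^2/2\}$ falls below the smallest FDR cutoff. If $\mu_k>0$, then $\pi_k=1/2$ with probability tending to one, and this exceeds every cutoff.

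For the penalized rule, $A\not\supseteq I^*$ implies $R_A>R$, because $b^*$ is unique. By \eqref{LR}, such an $A$ loses to the full model. If $A\supseteq I^*$, the solution of \eqref{static} is $b^*$. Then $\hat\gamma_{A,k}=0$ for each $k\in A$ with $\mu_k>0$, with probability tending to one. Deleting such a $k$ lowers the criterion.

b) Let $\psi\ne0$ be a fixed continuous function. The variable $\int\psi\,\phi(W_k)$ has Malliavin derivative $\tau\mapsto\int_\tau^1\psi\,\phi'(W_k)$, which is never identically zero. It therefore has a density (Nualart, 2006, Theorem 2.1.3).

If $b_k^*=\mu_k=0$, then $\int\psi X_k=0$ for $\psi=(1-b^TZ/V)/V$, where $b$ solves \eqref{static} without covariate $k$. This $\psi$ is nonzero and independent of $X_k$. Hence $I^*=I^{**}$ almost surely.

Now take $\psi=(1-b_0/V)/V$ with $b_0=\int V^{-1}/\int V^{-2}$, so that $\int\psi=0$. By the optimality conditions for \eqref{static}, $I^*=\emptyset$ exactly when $\int\psi X_k\le0$ for all $k$. Given $V$, these events are independent, each with probability $1-p$, where $p=\PP(\int\psi X_1>0\mid V)$.

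The continuous functional $W\mapsto\int\psi\,\phi(W)$ vanishes at the zero path and has a nonzero derivative there. It takes both signs, so $0<p<1$ by the full support of Wiener measure. If $\phi(x)+\phi(-x)$ is constant, the functional is odd and $p=1/2$.
\end{proof}

Part b) covers the price levels $X_k=\exp(W_k)$, and $X_k=1+\tanh W_k$ is a symmetric example. Part a) covers fixed levels and all polynomially decreasing ones. The exponentially small levels in Theorem 1 of Zambom and Saunders (2026) are no remedy. Here $t_n(k)^2=o_p(n)$, so they select nothing, whatever $\gamma_0$ is.

Relevant covariates can also be lost at ordinary levels. For $d=1$ we have $\mu_1>0$ whenever the paths $V$ and $X$ have negative covariance under the weight $V^{-2}$. Let $V=U+\gamma_0X$, with $X$ as in part b) and $\log U$ an independent fractional Brownian motion. By full support, this event has positive probability for every $\gamma_0>0$.

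The next result shows that the divergence stops at $H=1/2$.

\begin{theorem}\label{blind}
Assume (C2). Then $t_n(k)=O_p(1)$ for all $k$, and $\hat L_\emptyset-\hat L=O_p(1)$. Hence $\PP(\hat I=\emptyset)\to1$ for the FDR rule with $q_n\to0$ and for the penalized rule with $\lambda_n\to\infty$, even when $I_0\ne\emptyset$.
\end{theorem}

\begin{proof}
Here $\delta_n=n^{-1/2}$. Note that $\hat L_\emptyset\le L(\hat\delta,0)$. By \eqref{score}, \eqref{basic} and Lemma \ref{wald}, it suffices to show that $\log(\sqrt n\,\hat\delta)$ and $\Upsilon(\hat\delta)$ are $O_p(1)$. When taking moments we stop the processes, so that $V$, the It\^o processes and their coefficients are bounded.

Fix $\Lambda\ge1$. For $\sqrt n\,\delta\in[1/\Lambda,\Lambda]$ we have
\[
p_j\le\bar p_j:=\Lambda n^{-1/2}(1-n^{-1/2}/\Lambda)^{j-1},\qquad\sum_j\bar p_j=\Lambda^2 .
\]
An It\^o increment over $j$ steps has $L^2$ norm $O((j/n)^{1/2})$, and the H\"older part of $1/V$ obeys this bound pathwise. Therefore
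\begin{equation}\label{lag}
\sum_j\bar p_j\big(\|V-V_{(\cdot-j)\vee1}\|+\|Z-Z_{(\cdot-j)\vee1}\|\big)=O_p(n^{-1/4}).
\end{equation}
At $\delta=\delta_n$ we also have $\E\|K(V\xi)\|^2=O(n^{-1/2})$ and $\sum_t\beta^{2(t-1)}\le\sqrt n$. So $\|e-V\|=O_p(n^{-1/4})$ there, and $L(\delta_n,0)=O_p(\sqrt n)$. By \eqref{basic}, $L(\hat\delta,0)\le L(\delta_n,0)+O_\prec(1)$. Lemma \ref{expand}a) then gives $\|e-V\|=O_p(n^{-1/4})$ at $\delta=\hat\delta$ too.

The initial error in Lemma \ref{expand}a) contributes at least $c/\hat\delta$ to $n\|e-V\|^2$. Hence $1/\hat\delta=O_p(\sqrt n)$. Next apply \eqref{block} to $e$, with $\alpha=\hat\delta$ and $f=0$. By \eqref{M},
\[
c\hat\delta\sqrt m\le(2+\hat\delta m)\|e-V\|+\|\Delta_mV\| .
\]
Take $m=\lfloor\epsilon\sqrt n\rfloor$. For small fixed $\epsilon$, the term containing $\hat\delta m$ is at most half of the left side, with probability as close to one as we wish. Hence $\hat\delta=O_p(n^{-1/2})$, and we may assume $\sqrt n\,\hat\delta\in[1/\Lambda,\Lambda]$.

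Write $\Delta(KZ)_t=p_tZ_1+\Xi_t$, where
\[
\Xi_t=\sum_{j=0}^{t-2}p_{j+1}(Z_{t-j}-Z_{t-j-1})=\delta\sum_{j\ge1}p_j(Z_t-Z_{(t-j)\vee1}).
\]
By \eqref{lag}, $\|\Xi\|=O_p(n^{-3/4})$. Summation by parts gives $\Upsilon=-\sum_t\Xi_t/e_{t+1}+O_p(1)$. Replacing $1/e_{t+1}$ by $F_t=1/V(t/n)$ costs $O_p(1)$, by the Cauchy--Schwarz inequality. Now
\[
\sum_tF_t\Xi_t=\sum_{j\ge0}p_{j+1}Q_j,\qquad Q_j=\sum_{i=2}^{n-j}F_{i+j}(Z_i-Z_{i-1}).
\]
Each $Q_j$ is linear in $F$. For the H\"older part of $F$, the dyadic argument of Lemma \ref{expand} gives $\max_j|Q_j|=O_p(1)$, because the two H\"older exponents can be chosen with sum above one. For the It\^o part, write $\nabla a_i=a_i-a_{i-1}$. Then
\[
Q_j=\sum_iF_{i-1}\nabla Z_i+\sum_i\nabla F_i\nabla Z_i+\sum_l\nabla F_l\sum_{i:\,l-j\le i<l}\nabla Z_i ,
\]
with $2\le i\le n-j$ throughout. The innermost sum telescopes, so it is bounded and predictable. Each of the three sums is therefore bounded in $L^1$, uniformly in $j$ and $n$. Hence $\sum_j\bar p_{j+1}|Q_j|=O_p(1)$, and $\Upsilon(\hat\delta)=O_p(1)$.
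\end{proof}

\section{Difference Based Variable Selection}

The relevant covariates can still be found when the omitted factor is independent of them. The information lies in their increments. We now also allow true GARCH dynamics:
\begin{equation}\label{full}
\varepsilon_t=\sigma_tw_t,\qquad\sigma_t^2=U_t+\alpha_0\varepsilon_{t-1}^2+\beta_0\sigma_{t-1}^2+\gamma_0^TX_{t-1},
\end{equation}
where $U_t=U((t-1)/n)$ and $\sigma_0=\varepsilon_0=0$. A constant $U$ gives the correctly specified GARCH(1,1)-X model, and $\alpha_0=\beta_0=0$ gives \eqref{truth}.

Let $m$ range over the powers of two for which $N=\lfloor n/(2m)\rfloor\ge(\log n)^2$. Form $N$ consecutive blocks of length $2m$. Let $y_i$ be the mean of $Y_t$ over the second half of block $i$ minus its mean over the first half. Let $x_i$ be the same contrast of $X_{t-1}$. Regress $y_i$ on $x_i$ by least squares without an intercept, obtaining coefficients $\tilde\gamma^{(m)}$ and a root mean squared residual $\varrho_m$. Select
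\[
\tilde I=\big\{k:\ \tilde\gamma_k^{(m)}>(\log n)^2(\varrho_m+m^{-1/2})\text{ for some }m\big\}.
\]
The rule does not use the smoothness of $U$. We have not optimized the logarithmic factor.

\begin{theorem}\label{repair}
Assume \eqref{full} and A4, and let $0<H<1$.
\begin{itemize}
\item[a)] $\PP(\tilde I\subseteq I_0)\to1$. If $U$ is H\"older of order $H$ and $\min_{k\in I_0}\gamma_{0k}\ge(\log n)^3n^{-H/(2H+1)}$, then $\PP(\tilde I=I_0)\to1$.
\item[b)] Let $d=1$, $\alpha_0=\beta_0=0$ and $w_t\sim N(0,1)$. Suppose that $X$ and its coefficients are bounded. Let $\mathcal U$ consist of the functions $U:[0,1]\to[1,3]$ with $H$-H\"older constant at most one. If $0<\gamma_n=o(n^{-H/(2H+1)})$, no rule is consistent uniformly over $U\in\mathcal U$ and $\gamma_0\in\{0,\gamma_n\}$.
\end{itemize}
\end{theorem}

\begin{proof}
a) When taking moments we stop $X$, so that it and its coefficients are bounded. Put $\rho=\alpha_0+\beta_0<1$ and $\gamma^\circ=\gamma_0/(1-\rho)$. Given $X$, the variables $v_t=\sigma_t^2\xi_t$ are martingale differences with bounded second moments. Iterating \eqref{full} gives $Y_t=\gamma^{\circ T}X_{t-1}+\tilde U_t+r_t+\zeta_t$, where
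\[
\tilde U_t=\sum_{j=0}^{t-1}\rho^jU_{t-j},\qquad
r_t=\sum_{j=0}^{t-1}\rho^j\gamma_0^TX_{t-1-j}-\gamma^{\circ T}X_{t-1},\qquad
\zeta_t=v_t+\alpha_0\sum_{j=1}^{t-1}\rho^{j-1}v_{t-j}.
\]
The $L^4$ norm of $r_t$ is $O(n^{-1/2}+\rho^t)$. For $X$-measurable $c_t$, the conditional second moment of $\sum_tc_t\zeta_t$ is $O(\sum_tc_t^2)$.

Thus $y_i=\gamma^{\circ T}x_i+a_i+z_i$, where $a_i$ is the nonrandom contrast of $\tilde U$ and $z_i$ is the contrast of $r+\zeta$. Write $|\cdot|_N$ for the root mean square over $i$.

Each $x_i$ is the integral, over its block, of a discrete tent function against $dX$. The tents form a periodic function with values in $[0,1]$, period $2m/n\to0$ and mean square at least $1/3$. So $\E|x_i|^4=O(N^{-2})$. Up to an error of $L^2$ norm $O(N^{-1/2})$, the matrix $\sum_ix_ix_i^T$ is the integral of the squared tents against the quadratic covariation $d[X]$. These errors sum to $o_p(1)$ over $m$. Since $[X]$ is absolutely continuous, replacing the squared tents by their mean costs $o_p(1)$ uniformly in $m$. By A4, the eigenvalues of $\sum_ix_ix_i^T$ lie in $[c,C]$ for all $m$.

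The It\^o isometry and the bounded drift show that $\sum_ix_ia_i$ has $L^2$ norm $O(|a|_N)$. The bounds on $r$ and $\zeta$ show that $\sum_ix_iz_i$ and $|z|_N$ have $L^2$ norm $O(m^{-1/2})$. There are $O(\log n)$ values of $m$. Hence, uniformly in $m$,
\[
|\tilde\gamma^{(m)}-\gamma^\circ|=O_p(\sqrt{\log n})(|a|_N+m^{-1/2}),\qquad|z|_N=O_p(\sqrt{\log n})\,m^{-1/2}.
\]
The residuals satisfy
\[
|a|_N-|z|_N-CN^{-1/2}|\tilde\gamma^{(m)}-\gamma^\circ|\le\varrho_m\le|a|_N+|z|_N .
\]
Since $N\ge(\log n)^2$, the left inequality yields $|\tilde\gamma^{(m)}-\gamma^\circ|=O_p(\log n)(\varrho_m+m^{-1/2})$. This is of smaller order than the threshold, which proves the first claim.

If $U$ is $H$-H\"older, then $|a|_N=O((m/n)^H+m^{-1})$. For $m$ of order $n^{2H/(2H+1)}$ the threshold is therefore $O_p((\log n)^{5/2}n^{-H/(2H+1)})$. This proves the second claim.

b) Give $U-2$ independent Faber--Schauder coefficients, distributed as $\epsilon2^{-jH}\vartheta$ at level $j$, where $\vartheta$ has density $\cos^2(\pi x/2)$ on $[-1,1]$. Count the constant and linear terms in level zero. For small fixed $\epsilon$ we have $U\in\mathcal U$ (Ciesielski, 1960).

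Let $X^J$ interpolate $X$ linearly on the grid of mesh $2^{-J}$. It has $O(2^j)$ coefficients at each level $j<J$, with second moments $O(2^{-j})$. The squared Hellinger distance between $\vartheta$ and $\vartheta+x$ is $O(x^2)$. Given $X$, the squared Hellinger distance between the laws of $U$ and $U+\gamma_nX^J$ therefore has mean $O(\gamma_n^22^{2JH})$.

Given $(U,X)$, the Kullback--Leibler divergence between samples with variances $U+\gamma_nX^J$ and $U+\gamma_nX$ has mean $O(n\gamma_n^22^{-J})$. Both bounds tend to zero when $2^J$ is of order $n^{1/(2H+1)}$. So the laws of the data under $\gamma_0=0$ and $\gamma_0=\gamma_n$, averaged over $U$, merge in total variation.
\end{proof}

\section{Implications for the Volatility of the S\&P 500}

The limit in Theorem \ref{main} has a simple form when all coordinates of $b^*$ are positive. Let $\rho_k$ be the partial correlation of the paths $V$ and $X_k$, given the constant and the other covariates, under the weight $V^{-2}$. The Frisch--Waugh formula gives $b_k^*/\sqrt{g_k}=\rho_k\sqrt R$. Hence
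\begin{equation}\label{thumb}
t_n(k)=\frac{\hat\alpha}2\sqrt{\frac{n\kappa}R}\,\{\rho_k+o_p(1)\},\qquad R\le1 .
\end{equation}

For the S\&P 500, Gatheral et al.\ (2018) use $H=0.14$ and a daily scale of $0.3$ for log-volatility. In our time units this is $\nu=0.6\,n^H$. With Gaussian innovations, $\kappa=2$, and Theorem \ref{main}b) gives
\[
\hat\alpha\approx\{0.28\cdot\Gamma(1.28)\cdot0.36/2\}^{1/1.28}\approx0.09 ,
\]
a familiar value for daily index returns. For $n=5000$, formula \eqref{thumb} becomes $t_n(k)\approx4.5\,\rho_k/\sqrt R$. A chance correlation of $0.4$ between two persistent paths then exceeds the one-sided 5\% critical value. These numbers are leading terms of the theory, not simulation results.

Zambom and Saunders (2026) select the NASDAQ and crude oil price levels, each with an adjusted p-value of $0.0464$. Our results do not show that these variables are irrelevant, and the roughness of volatility is itself debated (Cont and Das, 2024). They show that, if volatility is rough, such p-values do not have their nominal meaning, and that more observations do not restore it.

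\section{Conclusion}

A GARCH-X fit absorbs an omitted persistent factor to first order, but its tests remain affected. Under rough volatility the estimated covariate coefficients reproduce a static regression in levels, and FDR procedures and information criteria select the support of that regression. Under diffusive or smoother volatility the tests stay bounded for relevant and irrelevant covariates alike. Selection from increments is consistent in both cases when the omitted factor is independent of the covariates. The signal it needs, $n^{-H/(2H+1)}$ up to logarithms, is unavoidable and decreases very slowly for small $H$.

Theorems \ref{main}--\ref{blind} concern a fitted GARCH(1,1)-X model, data from the stochastic volatility model \eqref{truth}, and innovations with all moments. Higher fitted orders, heavy-tailed innovations, and the QMLE under \eqref{full} with $\alpha_0>0$ are not covered.

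\appendix
\section{Assumptions}

Let $(\mathcal F_\tau)_{0\le\tau\le1}$ be a filtration. An It\^o process is a continuous semimartingale driven by a Brownian motion of this filtration, with locally bounded drift and diffusion coefficients. Section 2 uses A1--A3, and Section 3 uses only A4.

\begin{description}
\item[A1:] For each $n$, $w_t$ is $\mathcal F_{t/n}$-measurable and independent of $\mathcal F_{(t-1)/n}$. Its law does not depend on $t$ or $n$. We have $\E w_t^2=1$ and $\kappa>0$. Both $w_t$ and $\log w_t^2$ have finite moments of all orders.
\item[A2:] $V$ and $X$ are adapted, continuous and strictly positive. The paths $V,1,X_1,\dots,X_d$ are almost surely linearly independent.
\item[A3:] The initial value is positive, does not depend on $\theta$ or $A$, and satisfies $\log s_1=O_p(1)$. The sample mean of the $Y_t$ is allowed.
\item[A4:] The $w_t$ are i.i.d.\ with $\E w_t^2=1$ and $\E w_t^4<\infty$. The constants $\alpha_0,\beta_0\ge0$ satisfy $\E(\alpha_0w_t^2+\beta_0)^2<1$. The vector $\gamma_0\ge0$ is bounded and may depend on $n$. The process $X$ is a positive It\^o process, independent of $(w_t)$, whose quadratic covariation matrix over $[0,1]$ is almost surely nonsingular. The function $U$ is positive, bounded and nonrandom. A random $U$ independent of $X$ and $(w_t)$ is covered by conditioning.
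\end{description}

Assumption A1 allows $w_t$ to be the normalized increment of a Brownian motion that also drives $V$ or $X$.

For an example of (C1), let $X$ be a positive It\^o process and $V=U+\gamma_0^TX$. Let $\log U$ be $\nu_0B^H$ plus a term that is H\"older of some order above $H$, where $\nu_0>0$ and $B^H$ is a fractional Brownian motion with $H<1/2$. This includes the model of Gatheral et al.\ (2018). Almost surely,
\[
x^{-2H}\int_a^b\{B^H(\tau+x)-B^H(\tau)\}^2d\tau\to b-a\qquad(x\downarrow0)
\]
for all $a<b$ (Marcus and Rosen, 2008). The increment of $\log V$ over a time $x$ is $\nu_0U/V$ times that of $B^H$, up to a uniform error $o(x^H)$. So (C1) holds with $H'=1/2$ and $\nu^2=\nu_0^2\int_0^1(U/V)^2$.

The path conditions in (C2) hold when $U$ and $X$ are positive It\^o processes, by It\^o's formula. They also hold when $X$ is an It\^o process and $\log V$ is a fractional Brownian motion with index above $1/2$.

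\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}\small
\item Benjamini, Y., Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. \emph{Ann. Statist.} 29, 1165--1188.
\item Bollerslev, T. (1986). Generalized autoregressive conditional heteroskedasticity. \emph{J. Econometrics} 31, 307--327.
\item Ciesielski, Z. (1960). On the isomorphisms of the spaces $H_\alpha$ and $m$. \emph{Bull. Acad. Polon. Sci.} 8, 217--222.
\item Cont, R., Das, P. (2024). Rough volatility: fact or artefact? \emph{Sankhya B} 86, 191--223.
\item Datta, A., Stein, M.L. (2025). Infill consistent estimability of the regression slope between Gaussian random fields under spatial confounding. arXiv:2506.09267.
\item Engle, R.F. (1982). Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. \emph{Econometrica} 50, 987--1007.
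\item Erd\H os, L., Knowles, A., Yau, H.-T. (2013). Averaging fluctuations in resolvents of random band matrices. \emph{Ann. Henri Poincar\'e} 14, 1837--1926.
\item Ferson, W.E., Sarkissian, S., Simin, T.T. (2003). Spurious regressions in financial economics? \emph{J. Finance} 58, 1393--1413.
\item F\"ollmer, H. (1981). Calcul d'It\^o sans probabilit\'es. \emph{S\'eminaire de Probabilit\'es XV}, 143--150.
\item Francq, C., Thieu, L.Q. (2019). QML inference for volatility models with covariates. \emph{Econometric Theory} 35, 37--72.
\item Gatheral, J., Jaisson, T., Rosenbaum, M. (2018). Volatility is rough. \emph{Quant. Finance} 18, 933--949.
\item Granger, C.W.J., Newbold, P. (1974). Spurious regressions in econometrics. \emph{J. Econometrics} 2, 111--120.
\item Hall, P., Heyde, C.C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\item Han, H., Kristensen, D. (2014). Asymptotic theory for the QMLE in GARCH-X models with stationary and nonstationary covariates. \emph{J. Bus. Econom. Statist.} 32, 416--429.
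\item Huang, X. (2026). The spatial confounding endgame: resolution, roughness, and the limits of effect estimation. arXiv:2611.38577.
\item Jensen, A.T., Lange, T. (2010). On convergence of the QMLE for misspecified GARCH models. \emph{J. Time Ser. Econom.} 2(1).
\item Ketz, P. (2022). Allowing for weak identification when testing GARCH-X type models. arXiv:2210.11398.
\item Marcus, M.B., Rosen, J. (2008). $L^p$ moduli of continuity of Gaussian processes and local times of symmetric L\'evy processes. \emph{Ann. Probab.} 36, 594--622.
\item Nelson, D.B. (1992). Filtering and forecasting with misspecified ARCH models I. \emph{J. Econometrics} 52, 61--90.
\item Nelson, D.B., Foster, D.P. (1994). Asymptotic filtering theory for univariate ARCH models. \emph{Econometrica} 62, 1--41.
\item Nualart, D. (2006). \emph{The Malliavin Calculus and Related Topics}, 2nd ed. Springer.
\item Pedersen, R.S., Rahbek, A. (2019). Testing GARCH-X type models. \emph{Econometric Theory} 35, 1012--1047.
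\item Phillips, P.C.B. (1986). Understanding spurious regressions in econometrics. \emph{J. Econometrics} 33, 311--340.
\item Schwert, G.W. (1989). Why does stock market volatility change over time? \emph{J. Finance} 44, 1115--1153.
\item Sowell, F. (1990). The fractional unit root distribution. \emph{Econometrica} 58, 495--505.
\item Tsay, W.-J., Chung, C.-F. (2000). The spurious regression of fractionally integrated processes. \emph{J. Econometrics} 96, 155--182.
\item Young, L.C. (1936). An inequality of the H\"older type, connected with Stieltjes integration. \emph{Acta Math.} 67, 251--282.
\item Zambom, A.Z., Saunders, B. (2026). Consistent variable selection for GARCH-X models. arXiv:2604.25894.
\end{list}

\end{document}
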